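\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algor}{Algorithm}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\cond}{\mathrm{cond}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Compensated quotient-difference algorithm: a short error analysis and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the forward error bounds of Du, Barrio, Jiang and Cheng for the compensated quotient-difference ({\tt Compqd}) algorithm, under a growth condition implied by an inequality that their proof uses without stating it. Some such condition is needed: an example with six coefficients shows that the theorem is false as printed. Our proof rests on two elementary identities and neglects no higher-order term. It also gives a corrected bound that needs no growth condition, with one more amplification factor and with constants that are linear, instead of quadratic, in the column index. As in the original analysis, overflow, underflow and zero entries are excluded.
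\end{abstract}

\end{frontmatter}

\section{Introduction}

Rutishauser's quotient-difference ({\tt qd}) algorithm turns the coefficients of a power series into a table of numbers $q_m^{(n)}$, $e_m^{(n)}$, from which one reads continued fractions, poles and zeros \cite{Henrici}. Each new column involves a division by differences, so accuracy can be lost quickly.

Following the approach of Ogita \emph{et al.} \cite{ORO}, Du \emph{et al.} \cite{DBJC} used error-free transformations to build a compensated version, {\tt Compqd}. Their main result \cite[Theorem 5]{DBJC} states that the computed entries satisfy
\begin{align}
|\widehat e_m^{(n)}-e_m^{(n)}|&\le u|e_m^{(n)}|+\Psi_{m-1}\,\gamma_{11m-4}^2\,\bar e_m^{(n)},\label{maine}\\
|\widehat q_{m+1}^{(n)}-q_{m+1}^{(n)}|&\le u|q_{m+1}^{(n)}|+\Psi_m\,\gamma_{11m+2}\gamma_{11m+3}\,\bar q_{m+1}^{(n)},\label{mainq}
\end{align}
provided that $\Psi_m\ll1/u$. Here $u$ is the rounding unit, $\gamma_k=ku/(1-ku)$, the barred quantities are absolute condition numbers, and $\Psi_m\ge1$ measures how much the computed divisors fall short of the exact ones. The proof in \cite{DBJC}, the only one we know, follows the exact correction of each entry, its computed value, an intermediate correction, and the errors of the corrections, through three lemmas and a four-step induction.

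In this paper we attach a single real number to each computed entry, the sum of its two floating-point components. A residual identity bounds the error of one step without reference to the exact table, and a three-term identity propagates it. The induction then takes a few lines.

The second identity also brings out a factor $\Gamma_m\ge1$, which measures how much the computed \emph{multipliers} exceed the exact ones. Theorem~\ref{th1} gives error bounds containing $\Psi_m\Gamma_m$, with no restriction on either factor. Theorem~\ref{th2} deduces (\ref{maine}) when $\Gamma_{m-1}\le m$ and (\ref{mainq}) when $\Gamma_m\le m+1$, with the original constants. We stress that this condition is not in the statement of \cite{DBJC}. However, it follows from an inequality used tacitly in the proof there (Proposition~\ref{tacit}), and without it (\ref{mainq}) is false, even when $\Psi_m\approx1$ (Proposition~\ref{counter}).

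The idea of treating two floating-point numbers as one goes back to Dekker \cite{Dekker}. Joldes \emph{et al.} \cite{JMP} analysed the basic double-word operations, Lange and Rump \cite{LR} analysed expressions evaluated in pair arithmetic, and Yang \emph{et al.} \cite{Yang} allowed the two components to overlap slightly, as we do. Corbineau and Zimmermann \cite{CZ} studied {\tt FastTwoSum} with its operands in the wrong order, and we claim no novelty for Lemma~\ref{fast}. The separation of local from propagated errors is standard \cite{Higham} and is also used in \cite{DBJC}. We take the algorithm and the condition numbers from \cite{DBJC}, but none of its estimates.

Section~\ref{prelim} fixes the notation and Section~\ref{algo} recalls the algorithm. Section~\ref{analysis} contains the proof. Section~\ref{hyp} discusses the growth condition, and Appendix~A checks the accuracy of the input column.

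\section{Preliminaries}\label{prelim}

\subsection{The quotient-difference algorithm}

Let $c_0,\dots,c_N$ be nonzero real numbers. Starting from $e_0^{(n)}=0$ and $q_1^{(n)}=c_{n+1}/c_n$, the {\tt qd} table is given for $m\ge1$ by the rhombus rules
\[
e_m^{(n)}=q_m^{(n+1)}-q_m^{(n)}+e_{m-1}^{(n+1)},\qquad
q_{m+1}^{(n)}=\frac{e_m^{(n+1)}q_m^{(n+1)}}{e_m^{(n)}}.
\]
Indices range over the entries determined by the data, and we assume $e_m^{(n)}\ne0$ for $m\ge1$. As in \cite{DBJC}, the condition number of an entry $x$ is $\cond(x)=\bar x/|x|$, where $\bar e_0^{(n)}=0$, $\bar q_1^{(n)}=|q_1^{(n)}|$ and
\begin{align}
\bar e_m^{(n)}&=\bar q_m^{(n+1)}+\bar q_m^{(n)}+\bar e_{m-1}^{(n+1)},\label{bare}\\
\bar q_{m+1}^{(n)}&=\big(\cond(e_m^{(n+1)})+\cond(q_m^{(n+1)})+\cond(e_m^{(n)})\big)\,|q_{m+1}^{(n)}|.\label{barq}
\end{align}
By induction $\bar x\ge|x|$ for every entry, and so $\bar q_{m+1}^{(n)}\ge3|q_{m+1}^{(n)}|$ for $m\ge1$.

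\subsection{Basic notations}

Let $\mathbb F$ be a binary floating-point format with rounding unit $u\le2^{-11}$, which covers all IEEE-754 binary formats. Overflow and underflow are excluded. We write $\fl$ for rounding to nearest with ties to even, so that $|\fl(x)-x|\le u\min\{|x|,|\fl(x)|\}$. The rounded operations are $\oplus,\ominus,\otimes,\oslash$, and sums are evaluated from left to right.

Whenever $\gamma_k$ appears, $ku<1$ is understood. A product of at most $k$ factors $(1+\delta_i)^{\pm1}$ with $|\delta_i|\le u$ differs from $1$ by at most $\gamma_k$, and $\gamma_j+\gamma_k(1+\gamma_j)\le\gamma_{j+k}$ \cite[Chapter 3]{Higham}.

\subsection{Error-free transformations}

For $a,b\in\mathbb F$, the following classical routines return $x,y\in\mathbb F$ \cite{ORO,Dekker,Handbook}:
\[
\begin{array}{llll}
{[x,y]}={\tt TwoSum}(a,b):& x=a\oplus b,& a+b=x+y,& |y|\le u|a+b|,\\
{[x,y]}={\tt TwoProd}(a,b):& x=a\otimes b,& ab=x+y,& |y|\le u|x|,\\
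{[x,y]}={\tt DivRem}(a,b):& x=a\oslash b,& a=xb+y,& |y|\le u|a|.
\end{array}
\]
The routine $[x,y]={\tt FastTwoSum}(h,l)$ computes $x=h\oplus l$ and $y=(h\ominus x)\oplus l$. It gives $x+y=h+l$ when $|h|\ge|l|$ \cite{Dekker}. Cancellation in {\tt Compqd} can reverse this order, so we need a bound for both cases.

\begin{lemma}\label{fast}
For all $h,l\in\mathbb F$, the output of {\tt FastTwoSum} satisfies $|y|\le2u|x|$ and $|x+y-(h+l)|\le\gamma_2|l|$.
\end{lemma}

\begin{proof}
Put $r=h+l-x$, so that $|r|\le u|x|$. If $|h|\ge|l|$, then $y=r$. Otherwise $|r|\le2u|l|$. Since $h-x$ lies within $|r|$ of $-l\in\mathbb F$, its rounding error $r'$ satisfies $|r'|\le|r|$, and $y=\fl(r+r')$. From $|r+r'|\le2u|x|\in\mathbb F$ we get $|y|\le2u|x|$. Also $|y-r|\le(1+2u)|r|\le\gamma_2|l|$.
\end{proof}

\section{Compensated {\tt qd} algorithm}\label{algo}

A \emph{pair} is an element $(a,a')$ of $\mathbb F^2$ with $|a'|\le2u|a|$. The capital letter $A$ denotes both the pair and its value $a+a'$. The inner loop of {\tt Compqd} consists of two operations on pairs $A,B,C$, each of which returns a pair by Lemma~\ref{fast}.

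\begin{algor}{\tt Compqd} \cite{DBJC}
\begin{tabbing}
\quad\=${\tt Quot}(A,B,C)$:\quad\=\kill
\>${\tt Sum}(A,B,C)$:\>$[s,\mu_1]={\tt TwoSum}(a,b)$,\quad $[h,\mu_2]={\tt TwoSum}(s,c)$\\
\>\>$l=a'\oplus b'\oplus c'\oplus\mu_1\oplus\mu_2$\\
\>\>{\bf return} ${\tt FastTwoSum}(h,l)$\\[4pt]
\>${\tt Quot}(A,B,C)$:\>$[s,\mu_3]={\tt DivRem}(a,c)$,\quad $[h,\mu_4]={\tt TwoProd}(s,b)$\\
\>\>$l=(b'\otimes a\oplus a'\otimes b\ominus c'\otimes h\oplus\mu_3\otimes b\oplus\mu_4\otimes c)\oslash c$\\
\>\>{\bf return} ${\tt FastTwoSum}(h,l)$\\[4pt]
\>{\bf input:}\>$E_0^{(n)}=(0,0)$ and pairs $Q_1^{(n)}$\\
\>{\bf for} $m\ge1$:\>$E_m^{(n)}={\tt Sum}(Q_m^{(n+1)},-Q_m^{(n)},E_{m-1}^{(n+1)})$ for all $n$\\
\>\>$Q_{m+1}^{(n)}={\tt Quot}(E_m^{(n+1)},Q_m^{(n+1)},E_m^{(n)})$ for all $n$
\end{tabbing}
\end{algor}

The outputs $\widehat e_m^{(n)}$ and $\widehat q_m^{(n)}$ are the first components. In the notation of \cite{DBJC}, $E=(\widehat e,-\widehat{\epsilon e})$ and $Q=(\widehat q,-\widehat{\epsilon q})$. As there, we assume $E_m^{(n)}\ne0$ for $m\ge1$. About the input column we use only
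\begin{equation}\label{input}
|Q_1^{(n)}-q_1^{(n)}|\le16u^2|q_1^{(n)}|.
\end{equation}
This is weaker than the bound $\gamma_2^2|q_1^{(n)}|$ that \cite{DBJC} obtains by modelling double-double arithmetic with the rounding unit $u^2$. Appendix~A proves (\ref{input}) for the actual division routine.

\section{Error analysis of the {\tt Compqd} algorithm}\label{analysis}

We first bound the error of one operation on pairs (Subsection~\ref{inner}) and then pass to the whole table (Subsection~\ref{global}).

\subsection{Error analysis for the inner loop}\label{inner}

\begin{lemma}\label{local}
Let $A,B,C$ be pairs, and let $Z$ be either $h+l$ or the value of the returned pair. Then
\begin{align*}
|Z-(A+B+C)|&\le25u^2(|A|+|B|+|C|)&&\text{in {\tt Sum}},\\
|Z-AB/C|&\le75u^2|AB/C|&&\text{in {\tt Quot}, if $C\ne0$}.
\end{align*}
\end{lemma}

\begin{proof}
In {\tt Sum} we have $A+B+C-h=a'+b'+c'+\mu_1+\mu_2$. The moduli of these five terms add up to at most $T=4u(1+u)(|a|+|b|+|c|)$. Their computed sum $l$ has error at most $\gamma_4T$, and by Lemma~\ref{fast} the last line adds at most $\gamma_2(1+\gamma_4)T$. Since $|a|\le|A|/(1-2u)$ for every pair, the total is at most
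\[
\gamma_6T\le\frac{24u^2}{1-9u}(|A|+|B|+|C|)\le25u^2(|A|+|B|+|C|).
\]

In {\tt Quot} we have $ab=hc+\mu_3b+\mu_4c$. With $R=b'a+a'b-c'h+\mu_3b+\mu_4c$, this gives the residual identity
\begin{equation}\label{residual}
AB-(h+l)C=(R-lc)-lc'+a'b'.
\end{equation}
As $|hc|\le(1+u)^2|ab|$, the moduli of the five terms of $R$ add up to at most $T=8u(1+u)^2|ab|$. Each undergoes at most six roundings in the computation of $l$. Hence $|R-lc|\le\gamma_6T$ and $|lc'|\le2u|lc|\le\gamma_2(1+\gamma_6)T$, so
\[
|AB-(h+l)C|\le\gamma_8T+4u^2|ab|\le\frac{68u^2}{1-14u}|AB|\le75u^2|AB|.
\]
Finally, $|lc|\le9u|ab|\le|hc|$, so here {\tt FastTwoSum} is exact.
\end{proof}

\subsection{Rounding error bounds}\label{global}

For $m\ge1$ let
\[
D_m=\max_n\bigg\{1,\bigg|\frac{e_m^{(n)}}{E_m^{(n)}}\bigg|\bigg\},\qquad
G_m=\max_n\bigg\{1,\min\bigg(\bigg|\frac{E_m^{(n+1)}}{e_m^{(n+1)}}\bigg|,\bigg|\frac{Q_m^{(n+1)}}{q_m^{(n+1)}}\bigg|\bigg)\bigg\}.
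\]
The factor $D_m$ is that of \cite{DBJC}, and $G_m$ is its counterpart for the multipliers. Put $\Psi_m=D_1\cdots D_m$, $\Gamma_m=G_1\cdots G_m$ and $W_m=\Psi_m\Gamma_m$, all equal to $1$ for $m=0$.

\begin{theorem}\label{th1}
Under the assumptions of Sections~\ref{prelim} and~\ref{algo}, for $1\le m\le1/(3u)$,
\begin{align}
|E_m^{(n)}-e_m^{(n)}|&\le W_{m-1}\,(52m-10)u^2\,\bar e_m^{(n)},\label{newe}\\
|Q_{m+1}^{(n)}-q_{m+1}^{(n)}|&\le W_m\,(52m+16)u^2\,\bar q_{m+1}^{(n)}.\label{newq}
\end{align}
If $x$ is either of these entries and $\Delta$ is the corresponding right-hand side, then
\begin{equation}\label{rounded}
|\widehat x-x|\le u|x|+(1+u)\Delta.
\end{equation}
\end{theorem}

\begin{proof}
Put $t_k=(26k+16)u^2$, so that the two constants are $t_{2m-1}$ and $t_{2m}$. For $k\le2m$ we have $t_k\le68mu^2\le1/75$. Therefore
\begin{equation}\label{step}
\tau+25u^2(1+3\tau)\le Wt_{k+1}\qquad\text{if }\tau=Wt_k\text{ and }W\ge1.
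\end{equation}
We use induction on the columns, starting from (\ref{input}). For a new entry $x$, let $Y$ be the result of applying its rhombus rule exactly to the three computed operands, and let $Z$ be as in Lemma~\ref{local}.

Let $x=e_m^{(n)}$ and $\tau=W_{m-1}t_{2m-2}$. Each operand $y$ has been computed with error at most $\tau\bar y$. By (\ref{bare}), $|Y-x|\le\tau\bar x$, and the moduli of the computed operands add up to at most $(1+\tau)\bar x$. Thus $|Z-Y|\le25u^2(1+\tau)\bar x$, and (\ref{step}) gives (\ref{newe}).

Let $x=q_{m+1}^{(n)}$ and $\tau=W_mt_{2m-1}$. Denote by $\alpha,\beta$ the ratios of computed to exact value for the two multipliers, ordered so that $|\beta|\le|\alpha|$, and by $\delta$ that for the divisor. Then $|\beta|\le G_m$, $1/|\delta|\le D_m$ and
\begin{equation}\label{three}
\frac Yx-1=\frac{\alpha\beta}{\delta}-1=\frac{\beta(\alpha-1)+(\beta-1)-(\delta-1)}{\delta}.
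\end{equation}
Each operand $y$ has relative error at most $W_{m-1}t_{2m-1}\cond(y)$, so (\ref{barq}) gives $|Y-x|\le\tau\bar x$. Since $3|x|\le\bar x$, we get $|Z-Y|\le75u^2|Y|\le25u^2(1+3\tau)\bar x$, and (\ref{step}) gives (\ref{newq}).

Both arguments also give $|Z-x|\le\Delta$ for $Z=h+l$. As $\widehat x=\fl(h+l)$, (\ref{rounded}) follows.
\end{proof}

Theorems 4 and 5 of \cite{DBJC} now follow by comparing constants.

\begin{theorem}\label{th2}
Under the same assumptions, if $\Gamma_{m-1}\le m$, then (\ref{maine}) holds and
\[
|E_m^{(n)}-e_m^{(n)}|\le\Psi_{m-1}\,\gamma_{11m-5}\gamma_{11m-4}\,\bar e_m^{(n)}.
\]
If $\Gamma_m\le m+1$, then (\ref{mainq}) holds and
\[
|Q_{m+1}^{(n)}-q_{m+1}^{(n)}|\le\Psi_m\,\gamma_{11m+2}^2\,\bar q_{m+1}^{(n)}.
\]
\end{theorem}

\begin{proof}
For $m\ge1$ we have
\[
m(52m-10)\le(11m-5)(11m-4),\qquad(m+1)(52m+16)\le(11m+2)^2.
\]
Apply Theorem~\ref{th1}, using $ku\le\gamma_k$ and $(1+u)\gamma_k\le\gamma_{k+1}$.
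\end{proof}

The restriction $m\le1/(3u)$ holds whenever these $\gamma$'s are defined, and $\Psi_m\ll1/u$ is not needed. Dividing by the modulus of the entry gives the relative bounds of \cite[Corollary 2]{DBJC}.

\section{The growth condition}\label{hyp}

The proof is complete, and this section only examines its hypothesis. By (\ref{input}), $\Gamma_1\le1+16u^2$, so the growth condition always holds for the columns $e_1$, $q_2$ and $e_2$. We give two sufficient conditions for later columns, and then show that (\ref{mainq}) can fail in the next one, $q_3$.

\subsection{Sufficient conditions}

The first condition involves only the exact table. In particular, it holds for any fixed table once $u$ is small enough.

\begin{corollary}\label{apriori}
Let $K$ be the largest condition number in the columns $e_1,\dots,e_m$. If $(11m+2)^2u^2K\le1$, then $W_m\le2$, and (\ref{maine}) and (\ref{mainq}) hold even with the factors $\Psi$ removed.
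\end{corollary}

\begin{proof}
By (\ref{newe}), the relative errors in column $e_i$ are at most $r=W_{i-1}(52i-10)u^2K$. If $r<1$, then $1/(D_iG_i)\ge(1-r)/(1+r)$. So $1/(D_iG_i)\ge1-2r$ in every case, that is,
\[
1/W_i\ge1/W_{i-1}-2(52i-10)u^2K.
\]
Summing gives $1/W_m\ge1-(52m^2+32m)u^2K\ge1/2$. Hence $W_{m-1}\le m$ and $W_m\le m+1$, and we conclude as in Theorem~\ref{th2}.
\end{proof}

The second condition comes from the proof of \cite[Theorem 4]{DBJC}. Put $g=\gamma_{11k+2}^2$ and $g'=\gamma_{11k+5}\gamma_{11k+6}$. In the estimate of the quantity called $\bar\beta_{k+2}^{(n)}$ there, the product of the errors of the two multipliers is absorbed by raising a coefficient from $g$ to $g'$. This amounts to
\begin{equation}\label{absorb}
g+gg'\,\Psi_k\,\cond(e_{k+1}^{(n+1)})\le g'.
\end{equation}
Because of the condition number, (\ref{absorb}) does not follow from $\Psi_k\ll1/u$. Theorem~\ref{th2} covers every table for which it holds.

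\begin{proposition}\label{tacit}
If (\ref{absorb}) holds for $1\le k<m$ and all $n$, then $\Gamma_m\le m+1$.
\end{proposition}

\begin{proof}
Since $u/\gamma_j=1/j-u$, (\ref{absorb}) implies
\[
u^2\Psi_k\cond(e_{k+1}^{(n+1)})\le\frac1{(11k+2)^2}-\frac1{(11k+5)(11k+6)}\le\frac7{(11k+2)^2(11k+6)}.
\]
We know that $\Gamma_1\le2$. If $\Gamma_k\le k+1$, then (\ref{newe}) gives
\[
(k+1)(G_{k+1}-1)\le7\Big(\frac{k+1}{11k+2}\Big)^2\,\frac{52k+42}{11k+6}\le7\cdot\frac4{169}\cdot\frac{94}{17}<1,
\]
and therefore $\Gamma_{k+1}\le k+2$.
\end{proof}

\subsection{A counterexample}

Here the input is prepared as in \cite{DBJC}: each coefficient is split into $c_n^{(h)}=\fl(c_n)$ and $c_n^{(l)}=\fl(c_n-c_n^{(h)})$, and $Q_1^{(n)}$ is computed by {\tt Div\_dd\_dd} (Appendix~A).

\begin{proposition}\label{counter}
In double precision, $u=2^{-53}$, there are real $c_0,\dots,c_5$ for which $\Psi_2<2$ and $|\widehat q_3^{(0)}-q_3^{(0)}|>9\cdot10^{15}$, while the right-hand side of (\ref{mainq}) is less than $1201$.
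\end{proposition}

\begin{proof}
Define the coefficients through
\[
c_0=1+\tfrac12u-\tfrac12u^2,\quad q_1^{(0)}=1+0.7u^2,\quad
(e_1^{(0)},\dots,e_1^{(3)})=(u^4,-u^3,u^4,u^8).
\]
Then $c_n$ is within $5u^3$ of $1+u/2+(0.7n-0.5)u^2$. The spacing of $\mathbb F$ is $u^2$ just above $u/2$ and $u^2/2$ just below it. Hence
\[
c_n^{(h)}=1,\qquad c_n^{(l)}=\tfrac12u+k_nu^2,\qquad(k_0,\dots,k_5)=(-\tfrac12,0,1,2,2,3).
\]
Fix $n$ and put $b=c_n^{(l)}$ and $d=c_{n+1}^{(l)}-b$, which is zero or a power of two. The routine {\tt Div\_dd\_dd} computes the exact remainders $R_2=d$ and $R_3=-bd$ and the partial quotients $1,d,-bd$. It returns $(1,d\cdot\fl(1-b))$. Now $\fl(1-b)$ equals $1$ for $n\le1$ and $1-u$ for $n\ge2$. So the pairs $Q_1^{(0)},\dots,Q_1^{(4)}$ have first component $1$ and second components
\[
\tfrac12u^2,\quad u^2,\quad u^2(1-u),\quad0,\quad u^2(1-u).
\]
Their errors are below $u^2$, so the input bound of \cite{DBJC} holds as well. {\tt Sum} computes their differences $E_1^{(n)}$ exactly.

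In every later sum one term exceeds the others by a factor of at least about $1/u$. The rhombus rules, (\ref{bare}), (\ref{barq}) and Lemma~\ref{local} therefore give the following values, listed by increasing $n$, each with relative error below $10^{-10}$:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c}
\text{column}&\text{exact entry }x&\text{computed value}&\bar x\\\hline
e_1&u^4,\ -u^3,\ u^4,\ u^8&\tfrac12u^2,\ -u^3,\ -u^2,\ u^2&2,\ 2,\ 2,\ 2\\
q_2&-u^{-1},\ -u,\ u^4&-2u,\ u^{-1},\ -1&2u^{-5},\ 2u^{-3},\ 2u^{-4}\\
e_2&u^{-1},\ u&u^{-1},\ -u^{-1}&2u^{-5},\ 2u^{-4}\\
q_3&-u^3&-u^{-1}&2u^{-2}
\end{array}
\]
No overflow or underflow occurs. We read off $D_1=1$ and $D_2<1+10^{-9}$. For $m=2$, the right-hand side of (\ref{mainq}) is thus within $1$ of $24\cdot25\,u^2\cdot2u^{-2}=1200$. The error is close to $u^{-1}>9.007\cdot10^{15}$.
\end{proof}

In this example both multipliers of $q_3^{(0)}$ are too large by a factor of about $u^{-2}$. The factor $G_2$ records this, whereas $D_2$ does not.

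\section{Conclusions}

The error analysis of {\tt Compqd} reduces to the identities (\ref{residual}) and (\ref{three}) and a single induction. They give the bounds of \cite{DBJC} under a growth condition that follows from the inequality (\ref{absorb}) used in the original proof and that cannot simply be omitted. When it fails, Theorem~\ref{th1} still applies. Under the hypothesis of Corollary~\ref{apriori}, the relative error of an entry $x$ is at most $u+\mathcal O(mu^2)\cond(x)$, with an absolute implied constant.

\section*{Appendix A}

A \emph{double-word number} is a pair with $a=\fl(a+a')$. The input column of \cite{DBJC} is computed with three routines on such numbers.
\begin{itemize}
\item ${\tt add\_dd\_d}(A,b)$ computes $[s,r]={\tt TwoSum}(a,b)$ and returns\\ ${\tt FastTwoSum}(s,a'\oplus r)$.
\item ${\tt prod\_dd\_d}(A,b)$ computes $[s,r]={\tt TwoProd}(a,b)$ and returns\\ ${\tt FastTwoSum}(s,a'\otimes b\oplus r)$.
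\item ${\tt add\_dd\_dd}(A,B)$ computes $[s,r]={\tt TwoSum}(a,b)$, $[s',r']={\tt TwoSum}(a',b')$ and $[v,w]={\tt FastTwoSum}(s,r\oplus s')$, and returns ${\tt FastTwoSum}(v,r'\oplus w)$.
\end{itemize}
These are DWPlusFP, DWTimesFP2 and AccurateDWPlusDW of \cite{JMP}. By the bounds proved there, for $u\le2^{-11}$ each returns a double-word number with relative error at most $4u^2$.

The routine ${\tt Div\_dd\_dd}(A,B)$ is a long division. Starting from $R_1=A$, and writing $r_i$ for the first component of $R_i$, it computes
\begin{align*}
v_i&=r_i\oslash b&&(i=1,2,3),\\
R_{i+1}&={\tt add\_dd\_dd}\big(R_i,-{\tt prod\_dd\_d}(B,v_i)\big)&&(i=1,2),
\end{align*}
and returns ${\tt add\_dd\_d}({\tt FastTwoSum}(v_1,v_2),v_3)$.

Let $A$ and $B$ be double-word numbers that approximate $c_{n+1}$ and $c_n$ with relative error at most $u^2$. We have $|R_i-Bv_i|\le\gamma_3|R_i|$. Hence $R_{i+1}$ differs from $R_i-Bv_i$ by at most $5u^2|R_i|$, and $|R_{i+1}|\le4u|R_i|$. It follows that
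\[
|A-B(v_1+v_2+v_3)|\le(5u^2+20u^3+16u^2\gamma_3)|A|\le6u^2|A|.
\]
Since $|v_2|\le|v_1|$, the call ${\tt FastTwoSum}(v_1,v_2)$ is exact. The relative error of $Q_1^{(n)}$ is therefore at most
\[
\frac{(1+6u^2)(1+4u^2)(1+u^2)}{1-u^2}-1\le13u^2,
\]
which proves (\ref{input}).

\end{document}
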